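# The Price of Ill-Conditioning in Iterative t-CUR Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, You, Cai and Huang proved that an $n\times n\times n_3$ tensor of tubal-rank $r$, incoherence $\mu$ and condition number $\kappa$ is determined by $O(\mu r\kappa^2nn_3\log^2(nn_3))$ cross-concentrated samples. They left open whether the factor $\kappa^2$ can be removed, and when their solver ITCURTC converges. We show that the solver needs this factor. At small sampling rates, ITCURTC with unbiased step sizes requires $\Omega(\mu r\kappa^2nn_3)$ samples, however long it runs. At every fixed sampling rate below one, the quadratic dependence persists for all step sizes in any prescribed compact part of the stability interval. If the multi-rank is not constant, the solver can fail at $\kappa=1$ even when 99% of the entries are observed. We also prove a convergence theorem that matches our lower bound up to one logarithm when $\kappa$ is large. For matrices, this improves the sample complexity of singular value projection from $O(\mu^2r^2\kappa^4n\log n)$ to $O(\mu r(\kappa^2+\mu r)n\log n)$, and the term $\mu r\kappa^2n$ is necessary.

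## 1 Introduction

Tensor completion asks for the missing entries of a multiway array of low rank. In the tubal-rank model [14], the rank constraint is imposed on each frontal slice after a Fourier transform along the third mode. Su, You, Cai and Huang [1] introduced tensor cross-concentrated sampling (t-CCS) for this model. One selects some horizontal and lateral slices and observes a random fraction of their entries. They also proposed a fast non-convex solver, Iterative t-CUR Tensor Completion (ITCURTC).

Their sufficient sample size exceeds the known bound for Bernoulli sampling by a factor $\kappa^2$. They suggest improving it, and they list the convergence of ITCURTC as a separate open problem. These two questions are linked. For a convex decoder, the factor $\kappa^2$ is easy to remove (Remark 1). For ITCURTC, we prove that it is the true dependence.

### 1.1 Main contributions

(i) We prove that ITCURTC with long steps needs $\Omega(\mu r\kappa^2nn_3)$ samples (Theorem 1). The proof uses a monotone function of two consecutive iterates, so it controls the entire trajectory on one fixed sample.

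(ii) We construct a tensor of tubal-rank two on which tuning the step sizes does not help (Theorem 2). A limiting case has $\kappa=1$ and meets the sample-size conditions of [1, Theorem 2]. Those conditions therefore do not imply that ITCURTC recovers the tensor.

(iii) We prove linear convergence of ITCURTC for tensors of constant multi-rank, without resampling (Theorem 3). When $\kappa^2\ge\mu rn_3^2$, this matches (i) up to one logarithm.

### 1.2 Related work

#### 1.2.1 Cross-concentrated sampling

The sampling model and the solver originate in the matrix work of Cai, Huang, Li and Needell [2]. A version of ITCURTC for data with outliers is proposed and tested in [3]. We know of no earlier convergence theorem or lower bound for ITCURTC.

#### 1.2.2 Singular value projection

When $n_3=1$ and all slices are selected, ITCURTC is the singular value projection (SVP) method of Jain, Meka and Dhillon [4]. Jain and Netrapalli [5] obtained a bound quadratic in $\kappa$ for a variant that draws a fresh sample at each iteration. Ding and Chen [6] analyzed SVP on a single sample by a leave-one-out argument, which Wang and Wei [7] refined. The best earlier bound we know is $O(\mu^2r^2\kappa^4n\log n)$; see [8, Table 1]. Our proof of Theorem 3 follows the leave-one-out strategy of [6, 7].

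The closest lower bound is due to Cai, Lu and You [8, Theorem 3.4]. They show that the spectral estimator, which is the first SVP iterate, needs order $\mu r\kappa^2n$ samples to enter a certain neighborhood of the target. That result leaves open whether later iterations repair the error. Theorems 1 and 2 give instances on which they never do. Algorithms that proceed in stages avoid polynomial dependence on $\kappa$ [5, 8, 9].

Monotone functions of two consecutive states are classical for symmetric threshold networks [10]. We adapt that idea to rank truncation.

## 2 Notation and preliminaries

Tensors are real. The *Fourier slices* $\widehat{\mathcal X}_f$ of $\mathcal X$ are the frontal slices of its discrete Fourier transform along the third mode. The t-product $*$ and the pseudoinverse $\dagger$ act on each Fourier slice separately. The *multi-rank* lists the ranks of these slices, and the *tubal-rank* is their maximum. We have
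$$\|\mathcal X\|=\max_f\|\widehat{\mathcal X}_f\|,\qquad \|\mathcal X\|_{\rm F}^2=\frac1{n_3}\sum_f\|\widehat{\mathcal X}_f\|_{\rm F}^2,\qquad \kappa(\mathcal X)=\|\mathcal X\|\,\|\mathcal X^\dagger\|.$$

The operator $\mathcal H_r$ replaces each Fourier slice by a best rank-$r$ approximation. Ties are broken by one fixed rule that commutes with complex conjugation. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, $\circ$ is the entrywise product, and $\mathbb I$ is the identity. For a matrix or tensor $X$, define the orthogonal projections
$$P_X=XX^\dagger,\qquad Q_X=X^\dagger X,\qquad \Pi_X(Z)=P_XZ+(\mathbb I-P_X)ZQ_X .$$
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Definition 1** (Incoherence [1]). An $n\times n\times n_3$ tensor of tubal-rank $r$ is *$\mu$-incoherent* if it has a compact t-SVD $\mathcal W*\mathcal S*\mathcal V^\top$ in which every row of every $\widehat{\mathcal W}_f$ and $\widehat{\mathcal V}_f$ has squared norm at most $\mu r/n$.

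We use three known concentration inequalities.

**Lemma 1.** *Let $d\ge2$. Each of the following holds with probability at least $1-d^{-20}$.*

*(a) [11, Theorem 1.6] Let $Z_j$ be independent centered matrices with at most $d$ rows and columns. If $\|Z_j\|\le B$, and $\sum_j\mathbb EZ_jZ_j^*$ and $\sum_j\mathbb EZ_j^*Z_j$ have norm at most $v$, then $\|\sum_jZ_j\|\le C(\sqrt{v\log d}+B\log d)$.*

*(b) [12, Corollary 3.12 and Remark 3.13] Let $Z$ have at most $d$ rows and columns, and independent centered entries bounded by $B$. If the variances in each row and each column sum to at most $v$, then $\|Z\|\le C(\sqrt v+B\sqrt{\log d})$.*

*(c) [13, Theorem 2.2] Let $W\in\mathbb C^{n\times r}$, with $r\le d$, have orthonormal columns and squared row norms at most $\mu r/n$. If $I$ is a uniform $m$-subset of $[n]$ and $m\ge C\mu r\log d$, then the eigenvalues of $W_{I,:}^*W_{I,:}$ lie in $[\frac m{2n},\frac{3m}{2n}]$.*

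## 3 Sampling model and solver

Let $\mathcal T\in\mathbb R^{n\times n\times n_3}$ have tubal-rank $r$. Choose independent uniform $m$-subsets $I,J\subseteq[n]$. The sets $\Omega_{\mathcal R}$ and $\Omega_{\mathcal C}$ contain each position of $\mathcal R=[\mathcal T]_{I,:,:}$ and of $\mathcal C=[\mathcal T]_{:,J,:}$, respectively, independently with probability $p$. The expected number of observed entries is between $pmnn_3$ and $2pmnn_3$.

We call $\mathcal U=[\mathcal T]_{I,J,:}$ the *core*. Its observed positions form a Bernoulli set $\Omega$ of rate
$$q=2p-p^2\in[p,2p].$$

Given step sizes $\eta_U,\eta_C,\eta_R>0$, ITCURTC starts from $\mathcal T_0=0$ and $\mathcal U_0=0$. It computes
$$
\begin{aligned}
\mathcal U_{k+1}&=\mathcal H_r\big(\mathcal U_k+\eta_U\mathcal P_\Omega(\mathcal U-\mathcal U_k)\big),\\
[\mathcal C_{k+1}]_{I^\complement,:,:}&=[\mathcal T_k+\eta_C\mathcal P_{\Omega_{\mathcal C}}(\mathcal T-\mathcal T_k)]_{I^\complement,J,:},\\
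[\mathcal R_{k+1}]_{:,J^\complement,:}&=[\mathcal T_k+\eta_R\mathcal P_{\Omega_{\mathcal R}}(\mathcal T-\mathcal T_k)]_{I,J^\complement,:}.
\end{aligned}
$$
The remaining parts of $\mathcal C_{k+1}$ and $\mathcal R_{k+1}$ equal $\mathcal U_{k+1}$, and $\mathcal T_{k+1}=\mathcal C_{k+1}*\mathcal U_{k+1}^\dagger*\mathcal R_{k+1}$. In particular, $[\mathcal T_k]_{I,J,:}=\mathcal U_k$. (Section 4.2 of [1] prints the index $k$ on the right side of the update for $\mathcal T_{k+1}$. We read it as $k+1$, as in [3].)

The *unbiased* step sizes are $\eta_U=1/q$ and $\eta_C=\eta_R=1/p$. If $\mathcal P_\Omega$ is replaced by its mean, the core iteration converges exactly when $\eta_U$ lies in the *stability interval* $(0,2/q)$.

**Definition 2.** ITCURTC *fails* if $\inf_k\|\mathcal T_k-\mathcal T\|_{\rm F}>0$.

### 3.1 Theoretical results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $r\ge2$, $n_3\ge1$, $\mu\ge C$, $\kappa^2\ge r$ and $\mu r\le m\le n$. Suppose that*
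$$Cr\log m\le pm\le c\,\mu r\kappa^2 .$$
*Then there is a $\mu$-incoherent tensor of constant multi-rank $r$ and condition number $\kappa$ on which, with probability at least $1/5$, ITCURTC fails simultaneously for all $\eta_U\in[10^3,1/q]$ and all $\eta_C,\eta_R$.*

**Remark 1.** (i) This is a limitation of the solver. Let $\mathcal T$ have constant multi-rank, with Fourier slices $W\Sigma V^*$. The corresponding slice of $\mathcal R$ has column projection $W_{I,:}(W_{I,:}^*W_{I,:})^{-1}W_{I,:}^*$, which does not involve $\Sigma$. By Lemma 1(c), $\mathcal R$ and $\mathcal C$ are therefore $2\mu$-incoherent. The two-step convex decoder of [1], together with [1, Theorem 4], recovers $\mathcal T$ once $pm\ge C\mu r\log^2(2nn_3)$.

(ii) Theorem 2 of [1] draws the indices with replacement. The two models are at total variation distance $O(m^2/n)$, and our results allow arbitrarily large $n$.

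Theorem 1 covers the unbiased step size when $q\le10^{-3}$. The next theorem covers dense sampling and short steps.

**Theorem 2.** *Fix $p,\gamma\in(0,1)$. There are $c,C>0$, depending only on $p$ and $\gamma$, with the following property. Let $n_3$ be even, $\mu\ge C$ and $C\mu\le m\le n$. In each case below there is a $\mu$-incoherent tensor of tubal-rank two on which, with probability at least $1/5$, ITCURTC fails simultaneously for all*
$$\eta_U\in\Big[\frac\gamma q,\frac{2-\gamma}q\Big]$$
*and all $\eta_C,\eta_R$.*

*(a) If $m\le c\mu\kappa^2$, the tensor can be taken with constant multi-rank and condition number $\kappa$.*

*(b) With no further restriction on $m$, it can be taken with multi-rank $(2,1,2,1,\dots)$ and condition number $1$.*

**Remark 2.** (i) When $m=n$, the probability $1/5$ in Theorems 1 and 2 improves to $0.97$. Taking $p=0.9$ in part (b) gives failure on a perfectly conditioned tensor whose entries are each observed with probability $0.99$.

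(ii) In part (b), it is elementary that other tensors of tubal-rank two fit the data. The point is that the iteration started at zero does not select the true one.

(iii) Steps beyond the stability interval do not help. ITCURTC fails on every input for which $\eta_U\|\mathcal P_\Omega\mathcal U\|_{\rm F}^2>2\|\mathcal U\|_{\rm F}^2$; see the note after Lemma 3.

The exponent of $\kappa$ in these lower bounds cannot be increased.

**Theorem 3.** *Let $\mathcal T$ be $\mu$-incoherent, with constant multi-rank $r$ and condition number $\kappa$. Suppose that*
$$pm\ge C\mu r\,(\kappa^2+\mu rn_3^2)\log(2nn_3).$$
*Then, with probability at least $1-(nn_3)^{-10}$, ITCURTC with unbiased step sizes satisfies $\|\mathcal T_k-\mathcal T\|_{\rm F}=O(2^{-k})$ as $k\to\infty$.*

Theorem 2(b) shows that constant multi-rank cannot be dropped from Theorem 3. Setting $n_3=1$ and $m=n$ in Theorems 1 and 3 gives the statements about SVP in the abstract.

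## 4 Hard instances for ITCURTC

Let $r\ge2$, $\mu\ge12$ and $\mu r\le m\le n$. Partition $[n]$ into sets $A_1,\dots,A_{r+1}$ of size $b=\lfloor n/(3r)\rfloor\ge n/(4r)$ and a remainder $A_0$, so that $|A_0|\ge n/2$. Fix $A_*\subseteq A_0$ with $|A_*|=\lfloor n/m\rfloor$, and put
$$\Lambda=\sqrt{\mu r/2}.$$
Let $x\in\mathbb R^n$ equal $\Lambda$ on $A_*$, $1$ on $A_0\setminus A_*$, and $0$ elsewhere. Define
$$S=x\mathbf 1_{A_0}^\top,\qquad B_s=\frac{\|S\|}b\,\mathbf 1_{A_s}\mathbf 1_{A_s}^\top\quad(1\le s\le r+1).$$

These rank-one matrices have equal norms and occupy disjoint rows and columns. The squared coordinates of their singular vectors are at most $\max\{2\Lambda^2/n,\,4r/n\}=\mu r/n$. Since $n/2\le\|x\|^2\le3n/2$, the nonzero entries of $B_s$ lie in $[r,5r]$.

**The tensor for Theorem 1** has first frontal slice
$$S+\kappa^{-1}(B_1+\dots+B_{r-1}),\tag{1}$$
and all its other frontal slices vanish. Each Fourier slice equals (1).

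**The tensor for Theorem 2** has $r=2$ and is supported on the frontal slices $1$ and $1+n_3/2$. Its Fourier slices alternate between the sum and the difference of these two slices, which we prescribe to be
$$T^+=B_1+B_2,\qquad T^-=S+\xi B_3.\tag{2}$$
We take $\xi=1/\kappa$ in case (a) and $\xi=0$ in case (b).

These tensors have the stated multi-ranks, incoherence and condition numbers. Both proofs use the following event.

**Lemma 2.** *If $m\ge Cr\log m$, then with probability at least $0.23$ the set $I\cap A_*$ consists of one index $i_*$, and*
$$\frac{m|A_s|}{2n}\le|I\cap A_s|,\ |J\cap A_s|\le\frac{3m|A_s|}{2n}\qquad(0\le s\le r+1).$$
*If $m=n$, this holds with probability one.*

*Proof.* Put $h=|A_*|$. Then
$$\mathbb P(|I\cap A_*|=1)=\frac{hm}n\prod_{i=1}^{m-1}\Big(1-\frac{h-1}{n-i}\Big).$$
This exceeds $1/2$ if $h=1$. Otherwise $hm/n\ge2/3$ and each factor in the product is at least $1-1/m$, so the probability is at least $2/(3e)>0.24$. The size bounds follow from Lemma 1(c), with $d=m$, applied to the normalized indicator vectors. ∎

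The idea behind both examples is that the sampling error in the large row $i_*$ is a rank-one matrix. When it outweighs the weakest component of the target, truncation keeps it and discards that component. Long steps then amplify it. Short steps fit the observed entries of the row and leave the missing ones almost unchanged.

## 5 Conclusion

The factor $\kappa^2$ in the t-CCS bound is unnecessary for recovery but necessary for ITCURTC. With unbiased steps and $\kappa^2\ge\mu rn_3^2$, our bounds differ by one logarithm. We have not determined whether that logarithm must multiply $\kappa^2$, and we do not claim that the term $\mu^2r^2n_3^2$ in Theorem 3 is sharp. The lower bounds concern the algorithm as proposed in [1], with constant step sizes and zero initialization. They do not cover adaptive steps or a rank that grows in stages.

## Appendix A. Proof of Theorem 1

In the appendices we write $M=\mathcal U$, $X_k=\mathcal U_k$, $E_k=X_k-M$ and $\eta=\eta_U$. ITCURTC fails whenever $\inf_k\|E_k\|_{\rm F}>0$.

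### A.1 Supporting lemma for Theorem 1

Let $\mathcal K$ be the set of $Z$ such that $M+Z$ has tubal-rank at most $r$. Put
$$N=q^{-1}\mathcal P_\Omega M-M,\qquad \alpha_k=1-(1-\eta q)^k,$$
and define
$$\Phi_a(Z,Z')=a\langle Z,Z'-\eta\mathcal P_\Omega Z'\rangle+(1-a)\langle N,Z+Z'\rangle-\tfrac12\|Z\|_{\rm F}^2-\tfrac12\|Z'\|_{\rm F}^2 .$$
This function is symmetric in $Z,Z'$ and affine in $a$.

**Lemma 3.** *ITCURTC fails in each of the following cases.*

*(a) For some $k$, the part $R_k$ discarded by $\mathcal H_r$ in computing $X_{k+1}$ satisfies*
$$\|R_k\|_{\rm F}^2<\eta(\eta-2)\|\mathcal P_\Omega E_k\|_{\rm F}^2.$$

*(b) We have $\eta q\le1$, a number $\nu>0$ satisfies $|\langle N,Z\rangle|\le\nu\|Z\|_{\rm F}$ on $\mathcal K$, and some $Z\in\mathcal K$ satisfies $\Phi_{a_1}(Z,Z_1)>\nu^2$. Here $Z_1=X_1/\alpha_1-M$ and $a_1=1/(2-\eta q)$.*

*Proof.* Suppose that $\inf_k\|E_k\|_{\rm F}=0$. Since $\|E_{k+1}\|_{\rm F}\le2(1+\eta)\|E_k\|_{\rm F}$, there is a sequence of indices $k\to\infty$ along which both $E_k$ and $E_{k+1}$ tend to zero.

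(a) The point $E_{k+1}$ is a nearest point of $\mathcal K$ to $E_k-\eta\mathcal P_\Omega E_k$. It therefore maximizes $\Phi_1(\cdot,E_k)$ on $\mathcal K$, and
$$\Phi_1(E_{k+1},E_k)\ge\Phi_1(E_{k-1},E_k)=\Phi_1(E_k,E_{k-1}).$$
Substituting $E_{k+1}=E_k-\eta\mathcal P_\Omega E_k-R_k$ gives
$$2\Phi_1(E_{k+1},E_k)=\eta(\eta-2)\|\mathcal P_\Omega E_k\|_{\rm F}^2-\|R_k\|_{\rm F}^2.$$
This nondecreasing sequence has a positive term, so no subsequence tends to zero. This is a contradiction.

(b) For $k\ge1$, write $X_k=\alpha_k(M+Z_k)$ and $a_k=\alpha_k/\alpha_{k+1}$. The sequence $a_k\in[\frac12,1]$ is nondecreasing, because $\alpha_k^2\ge\alpha_{k-1}\alpha_{k+1}$. Using $\alpha_{k+1}-\alpha_k=\eta q(1-\alpha_k)$, we find
$$X_k-\eta\mathcal P_\Omega E_k=\alpha_{k+1}\big(M+a_k(Z_k-\eta\mathcal P_\Omega Z_k)+(1-a_k)N\big).$$
The rank constraint is invariant under scaling, so $Z_{k+1}$ maximizes $\Phi_{a_k}(\cdot,Z_k)$ on $\mathcal K$. Hence $\phi_k:=\Phi_{a_k}(Z_{k+1},Z_k)$ satisfies $\phi_1>\nu^2$.

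On $\mathcal K\times\mathcal K$ we have $\Phi_0\le\nu^2$. If $\phi_{k-1}>\nu^2$, the affine function $a\mapsto\Phi_a(Z_k,Z_{k-1})$ is therefore increasing, and
$$\phi_k\ge\Phi_{a_k}(Z_{k-1},Z_k)\ge\Phi_{a_{k-1}}(Z_k,Z_{k-1})=\phi_{k-1}.$$
Thus $\phi_k>\nu^2$ for all $k$. But $\alpha_k\to1$, so $\phi_k\to0$ along the chosen indices, a contradiction. ∎

At $k=0$, comparison with multiples of $M$ gives $\|R_0\|_{\rm F}^2\le\eta^2(\|\mathcal P_\Omega M\|_{\rm F}^2-\|\mathcal P_\Omega M\|_{\rm F}^4/\|M\|_{\rm F}^2)$. Part (a) then yields Remark 2(iii).

### A.2 The proof of Theorem 1

We may assume $q\le10^{-3}$. Both $\mathcal P_\Omega$ and $\mathcal H_r$ preserve tensors supported on the first frontal slice, and act there as their matrix versions. We may therefore take $n_3=1$, with $M$ the $I\times J$ submatrix of (1). Condition on sets $I,J$ as in Lemma 2, and put $\tau=\sqrt{m/q}$.

The $r-1$ blocks of $M$ that come from $\kappa^{-1}B_s$ have rank one and at most $m/r$ rows and columns. We call them the weak blocks. For small $c$, each has norm at most
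$$5m/\kappa\le\Lambda\tau/16.\tag{3}$$

Let $N_-$ be $N$ with row $i_*$ set to zero. Since $\kappa^2\ge r$, its entries are bounded by $5\sqrt r/q$, and its row and column variance sums are at most $25\tau^2$. Lemma 1(b) and $qm\ge r\log m$ give $\|N_-\|\le C_0\tau$ with $C_0$ absolute. For large $\mu$, it follows that
$$\sqrt{2r}\,\|N_-\|\le\Lambda\tau/16.\tag{4}$$

By the scalar Chernoff bound, row $i_*$ has between $qm/5$ and $2qm$ observed nonzero entries. This event and (4) hold together with probability at least $0.97$, and neither involves the step sizes.

Let $y^\top$ be row $i_*$ of $M+N=q^{-1}\mathcal P_\Omega M$. Then $\|y\|\ge\Lambda\tau/\sqrt5$, and row $i_*$ of $N$ has norm at most $2\Lambda\tau$. Elements of $\mathcal K$ have rank at most $2r$. By (4), we may take
$$\nu=3\Lambda\tau$$
in Lemma 3(b).

The matrix $M+Z_1$ is a best rank-$r$ approximation of $M+N$. Comparing it with $M$ gives $\|Z_1\|_{\rm F}^2\le2\langle N,Z_1\rangle$, so $\|Z_1\|_{\rm F}\le2\nu$. Subtracting $N_-$ and the weak blocks from $M+N$ leaves a matrix of rank at most two. Hence (3) and (4) imply
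$$\|N-Z_1\|=\sigma_{r+1}(M+N)\le\Lambda\tau/8 .$$
The matrix $F=e_{i_*}y^\top/\|y\|$ has rank one and unit norm, and is supported on $\Omega$. Since $\langle F,N\rangle=(1-q)\|y\|\ge\Lambda\tau/4$, we obtain
$$\langle F,\mathcal P_\Omega Z_1\rangle=\langle F,Z_1\rangle\ge\Lambda\tau/8=\nu/24 .$$

Let $B$ be one weak block, so that $\|B\|_{\rm F}\le\nu/48$, and put $Z=-2\nu F-B$. Then $Z\in\mathcal K$, $\|Z\|_{\rm F}\le3\nu$, and
$$-\langle Z,\mathcal P_\Omega Z_1\rangle\ge\frac{\nu^2}{12}-\frac{\nu^2}{24}=\frac{\nu^2}{24}.$$
Using $a_1\in[\frac12,1]$, we conclude that for all $\eta\in[10^3,1/q]$,
$$\Phi_{a_1}(Z,Z_1)\ge\Big(\frac\eta{48}-6-5-\frac92-2\Big)\nu^2>\nu^2.$$
Lemma 3(b) applies, and the total probability is at least $0.23\cdot0.97>1/5$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Supporting lemma for Theorem 2

The following perturbation bound is of a standard type. We prove it because we need a form that does not involve the largest singular value.

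**Lemma 4.** *Let $Y$ be a real or complex matrix of rank $r$ with $\sigma_r(Y)\ge\sigma$. Let $\|N\|,\|N'\|\le\theta\sigma$, where $\theta\le1/20$. Put $X=\mathcal H_r(Y+N)$, $X'=\mathcal H_r(Y+N')$ and $\Delta=\Pi_{X'}(N-N')$. Then*
$$\|X-X'\|_{\rm F}\le2\|\Delta\|_{\rm F},\qquad\|X-X'-\Delta\|_{\rm F}\le14\theta\|\Delta\|_{\rm F}.$$

*Proof.* Put $D=X-X'$ and $R=Y+N-X$. Weyl's inequality gives $\|R\|\le\theta\sigma$, $\|D\|\le4\theta\sigma$, and $\sigma_r(X),\sigma_r(X')\ge(1-\theta)\sigma$. Since $\Pi_{X'}(Y+N'-X')=0$,
$$D-\Delta=(\mathbb I-P_{X'})DX^\dagger D(\mathbb I-Q_{X'})-\Pi_{X'}(R).$$
The first term has Frobenius norm at most $\frac{4\theta}{1-\theta}\|D\|_{\rm F}$.

For the second term, use $R=(\mathbb I-P_X)R$ and $(\mathbb I-P_X)P_{X'}=-(\mathbb I-P_X)DX'^\dagger$. These give $\|P_{X'}R\|_{\rm F}\le\frac\theta{1-\theta}\|D\|_{\rm F}$, and the same bound holds for $RQ_{X'}$. Thus $\|D-\Delta\|_{\rm F}\le7\theta\|D\|_{\rm F}$, which implies both claims. ∎

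### B.2 The proof of Theorem 2

In this proof, constants may depend on $p$ and $\gamma$. Since $\Lambda=\sqrt\mu$, the hypotheses allow us to assume that
$$\frac1\Lambda,\qquad\frac{\Lambda}{\sqrt m},\qquad\frac{\xi\sqrt m}{\Lambda}\qquad\text{are sufficiently small.}\tag{5}$$
Condition on sets $I,J$ as in Lemma 2. The step sizes under consideration satisfy $\gamma\le\eta\le2/q$ and $|1-\eta q|\le1-\gamma$. In particular, $\alpha_k\in[\gamma,2]$ for $k\ge1$.

**Step 1: the sample.** The core iterates remain supported on the frontal slices $1$ and $1+n_3/2$. Write $X^\pm$ for the sum and the difference of these two slices. If $\delta_1,\delta_2$ are their $0$–$1$ sampling masks, then
$$(\mathcal P_\Omega E)^\pm=\omega\circ E^\pm+\zeta\circ E^\mp,\qquad\omega=\frac{\delta_1+\delta_2}2,\quad\zeta=\frac{\delta_1-\delta_2}2 .\tag{6}$$
Note that $\zeta$ vanishes wherever $\omega\ne\frac12$.

*Block $s$* is the set $(I\cap A_s)\times(J\cap A_s)$. For $s\in\{0,1,2\}$, its *body* is the block with row $i_*$ removed, if present. On each body the nonzero slice of (2) is a constant matrix $M_s$. It has entries in $[1,10]$ and at least $cm$ rows and columns.

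Split the columns of block $0$ into the classes $J_w=\{j:\omega_{i_*j}=w\}$, for $w\in\{0,\frac12,1\}$. Let $\mathbb V_0$ be the space of vectors that are constant on each class. Let $\mathbb V_1$ and $\mathbb V_2$ be the spaces of constant vectors on the columns of blocks $1$ and $2$.

For a space $\mathbb V$ with orthogonal projection $Q_{\mathbb V}$, define an orthogonal projection on matrices indexed by a body:
$$\Pi_{\mathbb V}(F)=P_{\mathbf 1}F+(\mathbb I-P_{\mathbf 1})FQ_{\mathbb V}.$$
Write $\Pi_s=\Pi_{\mathbb V_s}$. With probability at least $0.97$, for all $w$, $s$ and $Z$,
$$|J_w|\ge cm,\qquad\|\omega-q\|+\|\zeta\|\le C\sqrt m,\qquad\|\Pi_s((\omega-q)\circ\Pi_sZ)\|_{\rm F}\le\frac{\gamma q}{16}\|Z\|_{\rm F}.\tag{7}$$
Here scalars are subtracted entrywise.

The first bound in (7) is the scalar Chernoff bound, and the second is Lemma 1(b). For the third, condition on row $i_*$ of the masks. The operator in question is $\sum_{ij}(\omega_{ij}-q)\,u_{ij}\otimes u_{ij}$, where $u_{ij}=\Pi_s(e_ie_j^\top)$ satisfies $\|u_{ij}\|_{\rm F}^2\le C/m$. Lemma 1(a), with $B,v\le C/m$, bounds its norm by $C\sqrt{\log m/m}$.

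The rest of the proof is deterministic and applies to all the step sizes at once.

**Step 2: the large row without truncation.** Let $\bar y_k$ be the vector equal to $\Lambda(1-(1-\eta w)^k)$ on $J_w$. Put $\lambda_w=\max\{1,|1-\eta w|\}$, so that $1=\lambda_0\le\lambda_{1/2}\le\lambda_1$. We claim that, for $k\ge1$,
$$c\Lambda\lambda_1^k\sqrt m\le\operatorname{dist}(\bar y_k,\mathbb R\mathbf 1)\le\|\bar y_k\|\le2\Lambda\lambda_1^k\sqrt m .\tag{8}$$

Let $g=\max_w|1-(1-\eta w)^k|$. Taking $w=\frac12$ if $\eta\le3$, and $w=1$ otherwise, shows that $g\ge\gamma/2$. Also $\lambda_1^k-1\le g\le2\lambda_1^k$. Hence $g\ge c\lambda_1^k$. The vector $\bar y_k$ vanishes on $J_0$ and has modulus $\Lambda g$ on another class, so (8) follows.

**Step 3: the induction.** Put $d_k=K(1-\gamma/2)^k\sqrt m$. By (7), we can fix $K=K(p,\gamma)$ so that on each body
$$\|\eta(1-\alpha_k)(\omega-q)\circ M_s\|\le\gamma d_k/16 .\tag{9}$$
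For a sufficiently small constant $c_1\le1$, we prove the following statements for all $k$ with
$$\Lambda\lambda_{1/2}^k\le c_1\sqrt m .\tag{10}$$

1. $X_k^+$ is supported on blocks $1$ and $2$, and $X_k^-$ is supported on block $0$.
2. On body $s$, the corresponding slice equals $\alpha_kM_s+D_k$, where $\|D_k\|_{\rm F}\le d_k$ and $\|D_k-\Pi_sD_k\|_{\rm F}\le\Lambda^{-1/2}d_k$.
3. Row $i_*$ of block $0$ of $X_k^-$, denoted by $y_k$, satisfies $\|(y_k-\bar y_k)_{J_w}\|\le\lambda_w^k\sum_{j<k}d_j$ for each $w$.

The right side in statement 3 is at most $C\lambda_w^k\sqrt m$. All three statements hold at $k=0$. Assume them and (10) at step $k$.

*The gradient step.* By (6), before truncation the corresponding slice on body $s$ equals $\alpha_{k+1}M_s+F$, where
$$F=(1-\eta\omega)\circ D_k+\eta(1-\alpha_k)(\omega-q)\circ M_s,\qquad\|F\|\le Cd_k\le C\sqrt m .$$
Row $i_*$ becomes a vector $y'$ with $y'-\bar y_{k+1}=(1-\eta w)(y_k-\bar y_k)$ on $J_w$. Therefore $\|y'-\bar y_{k+1}\|\le C\lambda_1^{k+1}\sqrt m$. By (5), the vector $y'$ satisfies (8) at index $k+1$, with different constants.

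Let $Y_0$ be the matrix on block $0$ with row $y'$ and body $\alpha_{k+1}M_0$. For $s=1,2$, let $Y_s=\alpha_{k+1}M_s$. The angle between $y'$ and $\mathbb R\mathbf 1$ is bounded below, so $Y_0$ has rank two and
$$\sigma_2(Y_0)\ge c\min\{\|y'\|,m\}\ge c\Lambda\sqrt m,\qquad\sigma_1(Y_1),\,\sigma_1(Y_2)\ge cm .\tag{11}$$

*Which singular values are kept.* Before truncation, both slices are block diagonal. Extend $F$ by zero on row $i_*$.

In the minus slice, block $0$ is $Y_0+F$. It has two singular values of size at least $c\Lambda\sqrt m$, and the others are at most $C\sqrt m$. Blocks $1$ and $2$ equal $\eta\zeta\circ((1-\alpha_k)M_s-D_k)$ and have norm at most $C\sqrt m$. Block $3$ has norm at most $C\xi m$. By (5), truncation keeps the top two singular values of block $0$.

In the plus slice, blocks $1$ and $2$ each have one singular value of size at least $cm$, and the others are at most $C\sqrt m$. Block $3$ has norm at most $C\sqrt m$. Since $\zeta$ vanishes on row $i_*$ outside $J_{1/2}$, block $0$ has norm at most $C\Lambda\lambda_{1/2}^k\sqrt m\le Cc_1m$. For small $c_1$, truncation keeps one singular value from each of blocks $1$ and $2$. This proves statement 1 at step $k+1$.

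*The error after truncation.* Let $\mathbb V'$ be the row space of $Y_s$. For $s=1,2$, it equals $\mathbb V_s$. For $s=0$, it is spanned by $\mathbf 1$ and $y'$. Since $\mathbf 1,\bar y_{k+1}\in\mathbb V_0$,
$$\|Q_{\mathbb V'}(\mathbb I-Q_{\mathbb V_0})\|\le\frac{\|y'-\bar y_{k+1}\|}{\operatorname{dist}(y',\mathbb R\mathbf 1)}\le\frac C\Lambda .$$
In all cases, the operator $(\mathrm{id}-\Pi_s)\Pi_{\mathbb V'}$ and its adjoint have norm at most $C/\Lambda$.

By (7), the operator $Z\mapsto\Pi_s((1-\eta\omega)\circ\Pi_sZ)$ has norm at most $1-\gamma+\gamma/8$. Also $\|\Pi_{\mathbb V'}Z\|_{\rm F}\le2\|Z\|$ for every $Z$. Statement 2 and (9) now give
$$\|\Pi_{\mathbb V'}F\|_{\rm F}\le\Big(1-\gamma+\frac\gamma8+C\Lambda^{-1/2}+\frac\gamma8\Big)d_k\le\Big(1-\frac{5\gamma}8\Big)d_k .$$

Apply Lemma 4 to $Y_s$ with $N=F$ and $N'=0$. By (11), we may take $\theta=C/\Lambda$. The matrix $\Pi_{Y_s}(F)$ equals $\Pi_{\mathbb V'}F$ on the body and vanishes on row $i_*$. Thus
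$$\|D_{k+1}-\Pi_{\mathbb V'}F\|_{\rm F}\le Cd_k/\Lambda,\qquad\|y_{k+1}-y'\|\le Cd_k/\Lambda .$$
For large $\Lambda$, these bounds give
$$\|D_{k+1}\|_{\rm F}\le d_{k+1},\qquad \|D_{k+1}-\Pi_sD_{k+1}\|_{\rm F}\le Cd_k/\Lambda\le\Lambda^{-1/2}d_{k+1},\qquad \|y_{k+1}-y'\|\le d_k.$$
Statements 2 and 3 follow at step $k+1$.

**Step 4: failure.** Suppose first that $\eta\le4$. Then $\lambda_{1/2}=1$, so (10) holds for every $k$. Statement 3 gives $\|(y_k)_{J_0}\|\le C\sqrt m$, whereas the target equals $\Lambda$ on $J_0$. Hence $\|E_k\|_{\rm F}\ge c\Lambda\sqrt m$ for all $k$.

Suppose now that $\eta>4$, so that $2\lambda_{1/2}\le\lambda_1\le2/q$. While (10) holds, we compare the tensor before truncation with the tensor whose slices are $Y_1\oplus Y_2$ and $Y_0$. This gives $\|R_k\|_{\rm F}\le Cm$. Both relevant entries of each tube $(i_*,j)$ with $j\in J_1$ are observed, so statement 3 gives
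$$\|\mathcal P_\Omega E_k\|_{\rm F}\ge c\Lambda\lambda_1^k\sqrt m .$$
Lemma 3(a) therefore applies at any $k$ that satisfies both (10) and $\Lambda\lambda_1^k\ge K'\sqrt m$, for a suitable constant $K'\ge1$.

Take the least $k$ with the latter property. Then
$$\Lambda\lambda_{1/2}^k\le2^{-k}\,\frac{2K'}q\sqrt m,\qquad k\ge\frac{\log(\sqrt m/\Lambda)}{\log(2/q)} .$$
By (5), $k$ is large enough for (10) to hold. So ITCURTC fails in this case too. The total probability is at least $0.23\cdot0.97>1/5$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Notation

We identify each tensor with its block circulant matrix. This respects t-products, entrywise products and spectral norms. Each row of that matrix lists the entries of one horizontal slice once, and each column does the same for a lateral slice. We use four more norms:

- $\|X\|_{\rm HS}$ is the Frobenius norm of the block circulant matrix.
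- $|X|=\max_f\|\widehat X_f\|_{\rm F}$.
- $\|X\|_\times$ is the largest Euclidean norm of a row or column of a Fourier slice.
- $\|X\|_\infty$ is the largest modulus of an entry.

They satisfy $\|X\|_\times\le\|X\|\le|X|\le\|X\|_{\rm HS}\le\sqrt{n_3}\,|X|$. By Parseval's identity, $\|X\|_\times$ also bounds the row and column norms of the block circulant matrix. Put $\iota(X)=\max\{\|P_X\|_\times,\|Q_X\|_\times\}$, and
$$d=2nn_3,\quad L=\log d,\quad\ell=\frac{2\mu r}m,\quad\varepsilon=\sqrt{\ell L/q},\quad\rho=n_3\sqrt{\mu r}\,\varepsilon .$$
The hypothesis of Theorem 3 makes $\kappa\varepsilon$ and $\rho$ smaller than any prescribed absolute constant.

Apply Lemma 1(c) to the singular vectors of each Fourier slice of $\mathcal T$, and condition on the resulting event. The core $M$ then has constant multi-rank $r$. With $\sigma=1/\|M^\dagger\|$, it satisfies
$$\iota(M)\le\sqrt\ell,\qquad\|M\|\le3\kappa\sigma,\qquad\|M\|_\times\le\sqrt\ell\,\|M\|,\qquad\|M\|_\infty\le\ell\|M\| .$$

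Let $G$ equal $1-1/q$ on $\Omega$ and $1$ elsewhere. Its tensor entries are independent and centered, and their moduli and variances are at most $1/q$. For a horizontal or lateral slice $l$, let $G^l$ be $G$ with that slice set to zero, and let $G^0=G$. Define
$$X_0^l=0,\qquad X_{k+1}^l=\mathcal H_r(M+G^l\circ E_k^l),\qquad E_k^l=X_k^l-M .$$
Then $X_k^0=X_k$. For $l\ne0$, the sequence $X^l_k$ is independent of slice $l$ of $G$. Finally, put $k_0=1+\lceil\log_2m\rceil$.

### C.2 Supporting lemmas for Theorem 3

The inequalities in part (b) below are known; see [15, 16].

**Lemma 5.** *(a) If $X,X'$ have tubal-rank at most $r$ and $\|X-M\|,\|X'-M\|\le\sigma/2$, then*
$$\iota(X)\le2\sqrt\ell+\frac{2\|X-M\|_\times}\sigma,\qquad\|P_X-P_{X'}\|,\ \|Q_X-Q_{X'}\|\le\frac{2\|X-X'\|}\sigma .$$

*(b) If the rows of a matrix $A$ have norm at most $s$ and the columns of $B$ have norm at most $t$, then for every $D$,*
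$$\|G\circ(AB)\|\le st\|G\|,\qquad\|(G\circ(AD))B^\top\|_{\rm HS}\le st\|G\|\,\|D\|_{\rm HS}.$$

*Proof.* (a) Every Fourier slice of $X$ and $X'$ has rank $r$, and $\|X^\dagger\|,\|X'^\dagger\|\le2/\sigma$. The first bound follows from
$$P_X=P_MP_X+(\mathbb I-P_M)(X-M)X^\dagger.$$
The second follows from $\|P_X-P_{X'}\|=\|(\mathbb I-P_X)(X'-X)X'^\dagger\|$, which holds because the ranks are equal. Transposition gives the bounds for $Q$.

(b) For any vectors $x_a,y_b$,
$$\Big|\sum_{a,b}G_{ab}\langle x_a,y_b\rangle\Big|\le\|G\|\Big(\sum_a\|x_a\|^2\Big)^{1/2}\Big(\sum_b\|y_b\|^2\Big)^{1/2}.$$
For the first bound, take $x_a=u_aA_{a,:}$ and $y_b=v_bB_{:,b}$, with unit vectors $u,v$. For the second, take $x_a=A_{a,:}\otimes Z_{a,:}$ and $y_b=D_{:,b}\otimes B_{:,b}$, with $\|Z\|_{\rm HS}=1$. ∎

**Lemma 6.** *With probability at least $1-d^{-12}$, the following bounds hold. First,*
$$\ell\|G\|\le C\rho/\sqrt{n_3},\qquad\|G\circ M\|\le C\varepsilon\|M\|.\tag{12}$$
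*Next, let $l\ne0$, and let $(X,X')$ be either $(M,M)$ or $(X_k^l,X_{k+1}^l)$ with $k<k_0$. Write $E=X-M$, $\iota=\iota(X)$ and $\iota'=\iota(X')$. Then*
$$|\Pi_{X'}((G-G^l)\circ E)|\le C\iota'\Big(\sqrt{L/q}\,\|E\|_\times+\frac Lq\|E\|_\infty\Big).\tag{13}$$
*If $l$ is horizontal and $\Gamma$ is the diagonal matrix formed from any row of $G$ belonging to $l$, then*
$$
\begin{gathered}
\|Q_X\Gamma Q_{X'}\|\le C\big((\iota+\iota')\sqrt{L/q}+\iota\iota'L/q\big),\\
\|Q_X\Gamma\|\le C\big(\sqrt{L/q}+\iota L/q\big),\qquad\|\Gamma Q_{X'}\|\le C\big(\sqrt{L/q}+\iota'L/q\big).
\end{gathered}\tag{14}
$$
*For lateral $l$, (14) holds with columns in place of rows and $P$ in place of $Q$.*

*Proof.* Each bound is an application of Lemma 1(a). For (12), expand in the standard basis tensors $\mathcal E_{ijt}$. The parameters $(B,v)$ are $(1/q,\ mn_3/q)$ for $G$, and $(\ell\|M\|/q,\ \ell\|M\|^2/q)$ for $G\circ M$.

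For (13) and (14), condition on the mask outside slice $l$. This fixes $X$ and $X'$. The Fourier slices of $F=(G-G^l)\circ E$ have rank at most one, so $|\Pi_{X'}F|\le\|P_{X'}F\|+\|FQ_{X'}\|$. Since $\|P_{X'}\mathcal E_{ijt}\|,\|\mathcal E_{ijt}Q_{X'}\|\le\iota'$, both terms have parameters $(\iota'\|E\|_\infty/q,\ \iota'^2\|E\|_\times^2/q)$.

The diagonal entries of $\Gamma$ are independent. The three sums in (14) have parameters $(\iota\iota'/q,\ \max\{\iota,\iota'\}^2/q)$, $(\iota/q,\ 1/q)$ and $(\iota'/q,\ 1/q)$. A union bound over at most $d^3$ events completes the proof. ∎

### C.3 The proof of Theorem 3

Work on the event of Lemma 6. Put $\delta_0=\|M\|$. For $k\ge1$, put $\delta_k=2^{1-k}C_1\varepsilon\|M\|$, where the absolute constant $C_1$ is chosen below. We may assume $\delta_1\le\sigma/6$. We prove by induction that, for $1\le k\le k_0$ and all $l$,
$$\|E_k^l\|\le\delta_k,\qquad|X_k-X_k^l|\le\sqrt\ell\,\delta_k,\qquad\|E_k^l\|_\times\le3\sqrt\ell\,\delta_k .\tag{15}$$
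We pass from $k$ to $k+1$, treating $k=0$ at the same time. Put $\nu_0=\varepsilon\delta_0$, and $\nu_k=\rho\delta_k$ for $k\ge1$. The ratio $\nu_k/\sigma$ is as small as we wish. The constants $C$ below do not depend on $C_1$.

**Step 1: the spectral error.** For $k\ge1$, Lemma 5(a) gives $\iota(X_k^l)\le3\sqrt\ell$. We have the decomposition
$$E_k^l=P_M\,E_k^l+\big((\mathbb I-P_M)E_k^l\big)\,Q_{X_k^l}.$$
In each of the two products, the largest row norm of the left factor times the largest column norm of the right factor is at most $C\ell\delta_k$. Cauchy–Schwarz, Lemma 5(b) and (12) give
$$\|E_k^l\|_\infty\le C\ell\delta_k,\qquad\|G^l\circ E_k^l\|\le\|G\circ E_k^l\|\le C\nu_k .$$
These bounds, and $\|E^l_k\|_\times\le3\sqrt\ell\,\delta_k$, also hold for $k=0$, where $E_0^l=-M$. Weyl's inequality now gives
$$\|E_{k+1}^l\|\le C\nu_k.\tag{16}$$

**Step 2: rows and columns.** Put
$$\beta=\max_l|X_{k+1}-X_{k+1}^l|,\qquad\chi=1+\frac\beta{\sigma\sqrt\ell}.$$
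If $l$ is horizontal, then $G^l\circ E_k^l$ vanishes on slice $l$. On that slice, $E_{k+1}^l$ therefore agrees with
$$-M(\mathbb I-Q_{X^l_{k+1}})=P_ME_{k+1}^l(\mathbb I-Q_{X^l_{k+1}}).$$
Hence the corresponding row of each Fourier slice of $E_{k+1}^l$ has norm at most $C\sqrt\ell\,\nu_k$. Lateral slices are treated in the same way. Any two of the tensors $X_{k+1}^l$ are within $2\beta$ of each other in the norm $|\cdot|$. So, for all $l$,
$$\|E_{k+1}^l\|_\times\le C\sqrt\ell\,\nu_k+2\beta.\tag{17}$$

By Lemma 5(a), $\iota(X_{k+1}^l)\le C\chi\sqrt\ell$, and the projections of any two tensors $X_{k+1}^l$ differ by at most $4\chi\sqrt\ell$. For $k\ge1$, the projections of any two tensors $X_k^l$ differ by at most $\sqrt\ell$.

**Step 3: the effect of one slice.** Fix $l\ne0$, and write $X'=X_{k+1}^l$ and $D=X_k-X_k^l$. Lemma 4, applied to each Fourier slice, gives
$$|X_{k+1}-X'|\le2\,|\Pi_{X'}((G-G^l)\circ E_k^l)|+2\,\|(G\circ D)Q_{X'}\|_{\rm HS}+2\,\|P_{X'}(G\circ D)\|_{\rm HS}.\tag{18}$$
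By (13), the first term is at most $C\chi\sqrt\ell\,\varepsilon\delta_k\le C\chi\sqrt\ell\,\nu_k$. The other two terms vanish if $k=0$.

For $k\ge1$, write
$$D=P_{X_k}D+AQ_{X_k^l},\qquad A=(\mathbb I-P_{X_k})D .$$
Lemma 5(b) and (12) bound the contribution of the first summand:
$$\|(G\circ(P_{X_k}D))Q_{X'}\|_{\rm HS}\le C\chi\ell\|G\|\,\|D\|_{\rm HS}\le C\chi\frac\rho{\sqrt{n_3}}\|D\|_{\rm HS}.$$

Row $a$ of $(G\circ(AQ_{X_k^l}))Q_{X'}$ equals $A_{a,:}Q_{X_k^l}\Gamma Q_{X'}$, where $\Gamma$ is formed from row $a$ of $G$. Let $i$ be the horizontal slice containing that row. By Step 2,
$$Q_{X_k^l}=Q_{X_k^i}+\Delta,\qquad Q_{X'}=Q_{X_{k+1}^i}+\Delta',\qquad\|\Delta\|\le\sqrt\ell,\quad\|\Delta'\|\le4\chi\sqrt\ell .$$
Expand $Q_{X_k^l}\Gamma Q_{X'}$ into four terms. Three of them have norm at most $C\chi\varepsilon$, by (14) for slice $i$. The fourth satisfies $\|\Delta\Gamma\Delta'\|\le4\chi\ell/q\le C\chi\varepsilon$. Summing the squared row norms gives
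$$\|(G\circ(AQ_{X_k^l}))Q_{X'}\|_{\rm HS}\le C\chi\varepsilon\|D\|_{\rm HS}.$$

Since $\varepsilon\le\rho/\sqrt{n_3}$ and $\|D\|_{\rm HS}\le\sqrt{n_3\ell}\,\delta_k$, the second term of (18) is at most $C\chi\sqrt\ell\,\nu_k$. The transposed argument bounds the third term. We have shown that
$$\beta\le C\chi\sqrt\ell\,\nu_k=C\sqrt\ell\,\nu_k+\frac{C\nu_k}\sigma\,\beta .$$
As $\nu_k/\sigma$ is small, $\beta\le2C\sqrt\ell\,\nu_k$.

Together with (16) and (17), this proves the bounds (15) at step $k+1$ with $C_1\nu_k$ in place of $\delta_{k+1}$, for an absolute constant $C_1$. We have $C_1\nu_0=\delta_1$, and $C_1\nu_k\le\delta_{k+1}$ for $k\ge1$ once $C_1\rho\le\frac12$. The induction is complete.

**Step 4: all later iterations.** The choice of $k_0$ gives
$$|E_{k_0}|\le\sqrt{2r}\,\delta_{k_0}\le\sqrt\ell\,\delta_1.$$
For $k\ge k_0$ and $l\ne0$, redefine $X_k^l=M$. These constant sequences satisfy their recursions, and (15) holds for them at $k_0$ with $\delta_1$ in place of $\delta_{k_0}$.

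Steps 1–3 now use Lemma 6 only for the pair $(M,M)$, so they can be repeated indefinitely. Hence $\|E_k\|\le2^{k_0-k}\delta_1$ for all $k\ge k_0$. By Lemma 5(a), the projections of $X_k$ converge at the same rate.

**Step 5: the rest of the tensor.** Let $Y=[\mathcal T]_{I^\complement,J,:}$ and $Z_k=[\mathcal T_k]_{I^\complement,J,:}-Y$. The core has the same multi-rank as $\mathcal T$, so $Y=YQ_M$. Let $G'$ equal $1-1/p$ on the observed positions of $Y$ and $1$ elsewhere. Then
$$Z_{k+1}=(G'\circ Z_k)Q_{X_{k+1}}+Y(Q_{X_{k+1}}-Q_M)=\mathcal L(Z_k)+O\big(2^{-k}(1+\|Z_k\|)\big),$$
where $\mathcal L(Z)=(G'\circ Z)Q_M$. The implied constant may depend on the instance but not on $k$.

As in (14), with probability at least $1-d^{-12}$ we have $\|Q_M\Gamma Q_M\|\le C\varepsilon\le\frac14$ for every diagonal matrix $\Gamma$ formed from a row of $G'$. Thus $\mathcal L$ maps into the subspace $\{Z:Z=ZQ_M\}$, and contracts $\|\cdot\|_{\rm HS}$ there by a factor $\frac14$. Its spectral radius is at most $\frac14$. In a norm for which $\|\mathcal L\|\le\frac13$, the recursion gives $Z_k=O(2^{-k})$.

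The same argument applies to the block $I\times J^\complement$. The remaining block of $\mathcal T_k$ is
$$[\mathcal T_k]_{I^\complement,J,:}*X_k^\dagger*[\mathcal T_k]_{I,J^\complement,:}.$$
The same formula holds for $\mathcal T$ with $M$ in place of $X_k$, by the exact t-CUR decomposition [1, Theorem 1]. The pseudoinverse is locally Lipschitz on matrices of fixed rank, so this block also converges at rate $O(2^{-k})$. The exceptional events have total probability at most $(nn_3)^{-10}$. ∎

## References

[1] B. Su, J. You, H. Cai and L. Huang. Guaranteed sampling flexibility for low-tubal-rank tensor completion. arXiv:2406.11092, 2024.

[2] H. Cai, L. Huang, P. Li and D. Needell. Matrix completion with cross-concentrated sampling: bridging uniform sampling and CUR sampling. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023.

[3] H. Cai, L. Huang, J. Qin and C. Wu. Robust low-tubal-rank tensor completion under cross-concentrated sampling. arXiv:2608.03928, 2026.

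[4] P. Jain, R. Meka and I. S. Dhillon. Guaranteed rank minimization via singular value projection. *NIPS*, 2010.

[5] P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.

[6] L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.

[7] T. Wang and K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446, 2024.

[8] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[9] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

[10] E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.*, 1985.

[11] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

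[12] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[13] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[14] M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.*, 2011.

[15] S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.

[16] J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. *J. Mach. Learn. Res.*, 2019.
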